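\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\K}{\mathcal K}
\newcommand{\X}{\mathcal X}
\newcommand{\reals}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\tO}{\tilde O}
\newcommand{\hg}{\hat g}
\newcommand{\bg}{\bar g}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dg}{\mathrm{DualGap}}
\DeclareMathOperator{\tr}{tr}

\title{A Universal Algorithm for Non-Smooth Stochastic\\ Variational Inequalities with Subquadratic Burn-In}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study monotone variational inequalities on a subset of $\reals^d$ of diameter $D$. The operator is bounded by $G$, may be discontinuous, and is observed with noise of variance $\sigma^2$. Mirror-Prox reaches the statistical rate $\sigma D/\sqrt T$ after a number of queries that grows with the smoothness constant, and without smoothness it only guarantees $(G+\sigma)D/\sqrt T$. We give an algorithm that does not know $\sigma$ and reaches accuracy $\epsilon$ with
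$$\tO\big((\sigma D/\epsilon)^2+d\,(\sigma D/\epsilon)^{14/15}+d\big)$$
queries, where $G$ enters only through logarithms. Hence every bounded monotone problem, including non-smooth convex minimization and convex-concave games, is solved at the statistical rate, up to logarithms, after $\tO(d^{15/8})$ queries. The exponent is below two because monotonicity can be used to remove noise. Coarse solutions of a few tilted problems let us estimate the operator, in the direction of the solution, more accurately than the sample mean does.
\end{abstract}

\section{Introduction}
Let $\K\subset\reals^d$ be convex and compact, with Euclidean diameter $D$. Let $F:\K\to\reals^d$ be monotone, meaning that $(F(x)-F(y))\cdot(x-y)\geq0$ on $\K\times\K$. The associated variational inequality asks for $x^*\in\K$ such that
$$\forall x\in\K,\qquad F(x)\cdot(x-x^*)\geq0 .$$
Convex minimization and convex-concave games are its two main instances. We assume that $\|F\|\leq G$, and that $F$ is available only through unbiased estimates of variance at most $\sigma^2$.

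Even for constant operators, $T$ queries leave a worst-case error of order $\sigma D/\sqrt T$, provided $G\geq\sigma/\sqrt T$ \citep{NY83}. We call this the \emph{statistical rate}. The number of queries after which a method attains it, up to logarithms, is its \emph{burn-in}. The known rates are as follows.
\begin{itemize}
\item For $L$-Lipschitz operators, Mirror-Prox has error $O(LD^2/T+\sigma D/\sqrt T)$ \citep{N04,JNT11}. Its burn-in is $(LD/\sigma)^2$.
\item For non-smooth operators, its error is $O((G+\sigma)D/\sqrt T)$. This never becomes the statistical rate if $\sigma\ll G$.
\item For convex minimization, cutting planes with mini-batches have error $\tO(\sqrt d\,\sigma D/\sqrt T)$ \citep{SZ23,MOSZ25}. The dependence on $G$ is logarithmic, but a factor $\sqrt d$ is lost for every $T$.
\end{itemize}
\citet{BL19} obtain the first two rates with a single method that knows neither $L$ nor $\sigma$. Their method benefits from low noise only when the problem is also smooth. We ask whether smoothness is needed for this, and how long the burn-in is without it.

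Our contributions are the following.
\begin{itemize}
\item We give a universal algorithm whose error is $\tO(\sigma D/\sqrt T+\sigma D(d/T)^{15/14})$, plus a term that is made negligible at logarithmic cost (Theorem~\ref{thm:main}). Its burn-in is $\tO(d^{15/8})$. The noise needs only two moments, and its law may depend arbitrarily on the query point.
\item We show how to use monotonicity to reduce the noise in an estimate of $F(x)$ (Section~\ref{sec:denoise}). This is the main new step. With sample means in its place, our analysis gives the complexity term $d\sigma D/\epsilon$ and a burn-in of $\tO(d^2)$.
\end{itemize}
Technically, we run exponential weights over the feasible set and occasionally add a penalty built from an accurately measured value of $F$. The errors in these measurements are the bottleneck. We correct them with linear relations that $F$ must nearly satisfy, and we find these relations by solving tilted copies of the problem to low accuracy.

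Our results concern the number of queries, in the Euclidean norm. We do not claim that the exponent $14/15$ is optimal.

\paragraph{Related work.}
The universal method of \citet{BL19} was followed by those of \citet{ABM21}, \citet{EN22} and \citet{CRSN26}, among others. Dimension-free methods of this kind necessarily depend polynomially on a regularity constant of $F$. Without noise, cutting planes avoid this dependence at the price of a dependence on $d$, and this extends to monotone operators \citep{NOR10}.

The closest work is that of \citet{MOSZ25}, who build on \citet{SZ23}. Write $S=\sigma D/\epsilon$. For convex minimization they prove the bound $\tO(S^2+d)$ when the noise is of order $\sigma/\sqrt d$ in every direction with high probability. Under a variance bound alone they obtain $\tO(dS^2+d)$, and they ask whether $\tO(S^2+d)$ is possible. Our bound improves on $dS^2$ by the factor $\min\{d,S^{16/15}\}$ and holds for all monotone operators. It equals $\tO(S^2+d)$ whenever $S\geq d^{15/16}$.

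We borrow several tools. Exponential weights over a convex body go back to \citet{C91} and \citet{HAK07}. Our reduction to a normalized problem combines recursive regularization \citep{AZ18,CL24} with adaptive restarts on shrinking balls \citep{JN14}. We mix in a list of known points in the manner of regret matching \citep{HM00} and sleeping experts \citep{FSSW97}. Collecting spanning directions with an optimization oracle is reminiscent of barycentric spanners \citep{AK08}. The dyadic argument in Appendix~\ref{app:dyadic} is that of the Rademacher--Menshov inequality.

\section{Variational Inequalities, Residuals and Gap Functions}
\label{sec:setting}
\paragraph{Preliminaries.}
The norm $\|\cdot\|$ is Euclidean. By passing to its affine hull we may assume that $\K$ has non-empty interior. Operators are Borel measurable. A query at $x$ returns an independent sample $F(x)+\xi$, whose law depends on $x$, with $\E\xi=0$ and $\E\|\xi\|^2\leq\sigma^2$. The letter $C$ denotes absolute constants that may change from line to line.

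\subsection{Residuals and gap functions}
\begin{definition}
A vector $\rho$ is a \emph{residual} of $y\in\K$ if $(F(x)-\rho)\cdot(x-y)\geq0$ for all $x\in\K$. A point $y\in\K$ is an \emph{$\eta$-solution} for $F$ if $F(x)\cdot(x-y)\geq-\eta$ for all $x\in\K$.
\end{definition}
For instance, $F(y)$ is a residual of $y$. We use the theorem of \citet{DF64}: if $F$ is monotone on a compact convex set $\K$ and $\psi:\K\to\reals^d$ is continuous, then some $y\in\K$ has residual $\psi(y)$. In particular, $\eta$-solutions exist.

As in \citet{BL19}, we measure accuracy with a gap function $\Delta$ that satisfies $\Delta(x,y)\leq F(x)\cdot(x-y)$, and we set $\dg(x)=\sup_{y\in\K}\Delta(x,y)$. We assume that $\Delta$ is $2G$-Lipschitz in its first argument. This covers the three standard cases:
\begin{itemize}
\item convex minimization, where $F$ is a subgradient of $f$ and $\Delta(x,y)=f(x)-f(y)$;
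\item convex-concave games, where $F=(\nabla_1\phi,-\nabla_2\phi)$ and $\Delta(x,y)=\phi(x_1,y_2)-\phi(y_1,x_2)$;
\item general monotone operators, with $\Delta(x,y)=F(y)\cdot(x-y)$. Here $\dg(x)\leq\eta$ says that $x$ is an $\eta$-solution.
\end{itemize}

\begin{lemma}\label{lem:residual}
Let $y$ and $y'$ have residuals $\rho$ and $\rho'$. Then $(\rho-\rho')\cdot(y-y')\geq0$. Moreover, $\dg(x)\leq D\|\rho\|+2G\|x-y\|$ for every $x\in\K$.
\end{lemma}

\subsection{Main result}
\begin{theorem}\label{thm:main}
There are an absolute constant $c$ and an algorithm with the following property. The algorithm is given $\K$, $G$, a tolerance $\delta\in(0,1/2)$ and a budget $T\geq cd\log^c(dT/\delta)$, with $T\geq2$. It is not given $\sigma$. It makes at most $T$ queries, and with probability at least $1-\delta$ its output $\hat x\in\K$ satisfies
$$
\dg(\hat x)\leq c\log^c\Big(\frac{dT}\delta\Big)\left(\frac{\sigma D}{\sqrt T}+\sigma D\Big(\frac dT\Big)^{15/14}\right)+3\delta GD .
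$$
\end{theorem}
Taking $\delta$ of order $\epsilon/(GD)$ gives the complexity stated in the abstract. The second term in the parentheses is at most the first once $T\geq d^{15/8}$. When $\sigma=0$, the theorem gives the $\tO(d)$ complexity of cutting planes. The proof also shows that $\hat x$ is within $\delta D$ of a point with a small residual.

\subsection{Reduction to a halving problem}
\begin{definition}[\textbf{Halving problem}]
We are given numbers $S,\Gamma\geq2$ and a convex body $\X$ inside the unit ball of $\reals^d$. A monotone operator $H$ on $\X$, with $\|H\|\leq\Gamma$, is observed with variance at most $S^2$. An unknown point $u\in\X$ satisfies
\begin{equation}\label{eq:strong}
H(x)\cdot(x-u)\geq\|x-u\|^2\qquad\forall x\in\X .
\end{equation}
We must return a point of $\X$ that is within $1/6$ of $u$ with probability at least $2/3$. An exponent $\alpha\in(0,1]$ is \emph{admissible} if this can be done with at most $(S^2+dS^\alpha)\,\mathrm{polylog}(dS\Gamma)$ queries.
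\end{definition}

\begin{proposition}\label{prop:reduction}
Let $\alpha$ be admissible. There is an algorithm that is given $\K$, $G$, $S\geq2$ and $\delta\in(0,1/2)$, but not $\sigma$, and makes at most $(S^2+dS^\alpha)\,\mathrm{polylog}(dS/\delta)$ queries to $F$. With probability at least $1-\delta$, its output is within $\delta D$ of a point that has a residual of norm at most $C\log(1/\delta)\,\sigma/S+\delta G$.
\end{proposition}

\begin{theorem}\label{thm:exponent}
The exponent $14/15$ is admissible.
\end{theorem}
Theorem~\ref{thm:main} follows from these two statements and Lemma~\ref{lem:residual}. Indeed, take $S$ to be $\min\{\sqrt T,(T/d)^{15/14}\}$ divided by $C\log^C(dT/\delta)$, with $C$ large enough to respect the budget. The assumption on $T$ ensures that $S\geq2$. The next two sections prove Theorem~\ref{thm:exponent}.

\section{Exponential Weights with Sampled Penalties}
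\label{sec:template}
This section describes a template for the halving problem, in which the estimator of $H$ is left open. We then show that the sample mean makes the exponent $1$ admissible. Section~\ref{sec:denoise} uses this as a subroutine.

\subsection{The template}
Fix a small absolute constant $\theta>0$. The constants $C$ do not depend on it. Let $\ell=\lceil C_\theta\log(dS\Gamma)\rceil$, where $C_\theta$ is large and depends only on $\theta$. Given a batch size $N$, let $n$ be the least power of two with
\begin{equation}\label{eq:params}
n\geq\frac{S^2}{\theta^4}+\frac{d\ell N}{\theta},\qquad\text{and set}\qquad M=\frac nN,\quad \lambda=\theta M,\quad v=\sqrt{\theta N},\quad v'=\theta\sqrt n .
\end{equation}
All parameters below are bounded by fixed polynomials in $d,S,\Gamma,\ell,1/\theta$. We choose $C_\theta$ so that the finitely many such polynomials that we meet are at most $e^{\ell/4}$. In particular $n(\Gamma+S)\leq e^{\ell/4}$ and $2+\log_2n\leq\ell$.

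The template has three ingredients that are specified later.
\begin{itemize}
\item A growing list of at most $m$ \emph{landmarks} $p_j\in\X$. The first $m_t$ of them are known before step $t$.
\item A \emph{center} $o_t\in\X$, known before the queries of step $t$.
\item An \emph{estimate} $\hg_t$ of $g_t:=H(x_t)$, computed from at most $2N$ new queries at $x_t$.
\end{itemize}
The estimate is needed only when an independent coin $\chi_t$ equals one. In the analysis we regard it as defined at every step.

\begin{algorithm}[h]
\caption{Exponential weights with sampled penalties}\label{alg:template}
\begin{algorithmic}
\STATE \textbf{Initialize}: $L_1=0$ and $\beta_1=0$. Let $\mathcal B=\{\beta\in\reals_+^m:\|\beta\|\leq1/\sqrt m\}$.
\FOR{$t=1,\dots,n$}
\STATE Let $\mu_t$ have density proportional to $\exp(-\lambda\|x\|^2/2-L_t(x))$ on $\X$. Let $w_t$ be its mean, and let $\|g\|_t$ be the standard deviation of $g\cdot x$ under $\mu_t$.
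\STATE Set $x_t=\big(w_t+\sum_{j\leq m_t}\beta_{t,j}p_j\big)\big/\big(1+\sum_{j\leq m_t}\beta_{t,j}\big)$. Query $x_t$ twice, obtaining $g_t'$ and $g_t''$.
\STATE Set $a_t=\min\big\{1,\ v/\|g'_t\|_t,\ \min_{j\leq m_t}v'/|g_t'\cdot(x_t-p_j)|\big\}$.
\STATE Draw $\chi_t\in\{0,1\}$ with mean $1/N$, and update
$$L_{t+1}(x)=L_t(x)+\frac{a_t}N\,g_t''\cdot(x-w_t)+\frac{\chi_ta_t}{v}\,|\hg_t\cdot(x-o_t)| .$$
\STATE Set $\tilde r_{t,j}=a_tg_t''\cdot(x_t-p_j)$ for $j\leq m_t$, and $\tilde r_{t,j}=0$ otherwise.
\STATE Let $\beta_{t+1}$ be the projection of $\beta_t+\tilde r_t/(mv'\sqrt n)$ onto $\mathcal B$.
\ENDFOR
\STATE \textbf{Output}: $\bar x=\sum_ta_tx_t/\sum_ta_t$.
\end{algorithmic}
\end{algorithm}

\paragraph{Intuition.}
Without the penalties and the landmarks, Algorithm~\ref{alg:template} resembles clipped stochastic gradient descent. If $H$ is steep, most steps are clipped and carry little weight. The penalties prevent this. A penalty added at a clipped step removes a constant fraction of the mass of $\mu_t$, and this cannot happen too often as long as the penalties are small at $u$. So the estimate $\hg_t$ must be accurate to within a small fraction of $v$, but \emph{only in the direction $u-o_t$}. The weights $\beta_t$ ensure in addition that the algorithm has low regret against the landmarks.

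\subsection{Guarantees}
Let $r_{t,j}=a_tg_t\cdot(x_t-p_j)$ for $j\leq m_t$, and $r_{t,j}=0$ otherwise. With positive parts taken coordinatewise, define
$$
U=\sum_ta_tg_t\cdot(x_t-u)+\frac1{\sqrt m}\Big\|\Big(\sum_tr_t\Big)_+\Big\|,\qquad V=\#\{t:a_t<1\}.
$$
Both terms of $U$ are non-negative and bounded.

\begin{lemma}\label{lem:template}
Suppose that $v\geq2$ and $\E\|\hg_t\|\leq e^{\ell/4}$ for all $t$. Then, for an absolute constant $c_0\in(0,1]$,
$$
\E[U+c_0V]\leq C\theta n+\underbrace{\frac1v\,\E\sum_ta_t|\hg_t\cdot(u-o_t)|}_{\rm(A)}+\underbrace{\frac1{v'}\,\E\sum_t\big(a_t\|\hg_t-g_t\|+\|r_t\|_1\big)}_{\rm(B)} .
$$
\end{lemma}
To solve the halving problem it is enough to establish
\begin{equation}\label{eq:goal}
\E[U+c_0V]\leq C\theta n .
\end{equation}
Indeed, for small $\theta$, Markov's inequality then gives $U\leq n/72$ and $V\leq n/2$ with probability at least $9/10$. On this event, convexity and Eq.~\eqref{eq:strong} give $\|\bar x-u\|^2\leq U/\sum_ta_t\leq1/36$. We abandon the run, and return any point of $\X$, if more than $50M$ coins equal one. This has probability at most $1/50$, and it limits the template to $O(n)$ queries.

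\begin{proposition}\label{prop:one}
The exponent $1$ is admissible.
\end{proposition}
\begin{proof}
Use no landmarks ($m=1$, $m_t=0$) and take $N=\lceil\theta^{-3/2}S\rceil$, so that $v\geq2$. Let $o_t=x_t$, and let $\hg_t$ be the mean of $N$ samples. Since $g_t\cdot(x_t-u)\geq0$ and $\|x_t-u\|\leq2$,
$$
{\rm(A)}\leq\frac{\E U}v+\frac{2nS}{v\sqrt N}\leq\frac{\E U}2+2\theta n,\qquad {\rm(B)}\leq\frac{nS}{v'}\leq\theta n .
$$
Thus Eq.~\eqref{eq:goal} holds, and $n=\tO(S^2+dS)$.
\end{proof}

\section{Removing Noise through Monotonicity}
\label{sec:denoise}
The sample mean has error $S/\sqrt N$, while the template tolerates an error of order $\sqrt N$. This is why $N$ was of order $S$ above. We now reduce the error, in the relevant direction, by a factor of about $\sqrt k$.

\paragraph{Setting.}
We use Eq.~\eqref{eq:params} with
\begin{equation}\label{eq:params2}
k=\lceil S^{2/15}\rceil,\quad N=\Big\lceil\frac{\ell S}{\theta^{3/2}\sqrt k}\Big\rceil,\quad m=809\,\ell k^2,\quad\eta=\frac{\theta v}{\ell\sqrt m},\quad s=\frac S{\sqrt N},\quad\Lambda=\frac{Ms^2}k .
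\end{equation}
Up to constants and powers of $\ell$, we have $N\approx S^{14/15}$, $v\approx S^{7/15}$, $\eta\approx S^{1/3}$, $v\sqrt m\approx S^{3/5}$ and $M\gtrsim S^{16/15}$. Also $v'\geq S$. If $S$ is below a fixed power of $\ell$, then Proposition~\ref{prop:one} already gives the bound of Theorem~\ref{thm:exponent}. We may therefore assume that
\begin{equation}\label{eq:slack}
v\geq2,\qquad\eta\geq1,\qquad M\geq k^2,\qquad 2v\sqrt m\leq\ell v' .
\end{equation}

A \emph{coarse solve} is the computation of an $\eta$-solution for $H-\varphi$ on $\X$, where $\varphi$ is a given vector with $\|\varphi\|\leq\eta\sqrt k$. By Propositions~\ref{prop:reduction} and~\ref{prop:one} and Lemma~\ref{lem:residual}, it can be done with failure probability at most $e^{-\ell}$ using
\begin{equation}\label{eq:coarse}
\tO\big((S/\eta)^2+dS/\eta\big)=\tO\big(S^{4/3}+dS^{2/3}\big)
\end{equation}
queries. We begin with one coarse solve for $\varphi=0$. We call its result $y_0$, and we write $\zeta=u-y_0$. The center is $o_t=y_0$ at every step.

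\subsection{Tilted problems}
Two opposite tilts tell us either that $\zeta$ is nearly orthogonal to the tilt, or that $H$ nearly satisfies a known linear relation.

\begin{lemma}\label{lem:tilt}
Let $y_0$, $y^+$ and $y^-$ be $\eta$-solutions for $H$, $H-\varphi$ and $H+\varphi$. Let $\omega=\varphi\cdot(y^+-y^-)$.

(i) If $\omega\leq\eta$, then $|\varphi\cdot\zeta|\leq7\eta$.

(ii) If $\omega>\eta$, put $\kappa=\eta/(2\omega)$ and $y^\circ=(y^++y^-)/2$, and define
$$
c=\kappa(y^+-y^-),\qquad p=y_0+2\kappa(y^\circ-y_0),\qquad b(x)=-2\kappa\,\varphi\cdot(x-y^\circ).
$$
Then $\|c\|\leq1$, $\varphi\cdot c=\eta/2$, $p\in\X$, and
\begin{equation}\label{eq:relation}
|H(x)\cdot c-b(x)|\leq H(x)\cdot(x-p)+3\eta\qquad\forall x\in\X .
\end{equation}
\end{lemma}
We call $(c,p,b)$ a \emph{relation}. Once $p$ is made a landmark, the template keeps the right side of Eq.~\eqref{eq:relation} small on average. The component of $g_t$ along $c$ is then known, to about $\eta$, without any sampling.

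\subsection{The corrected estimator}
We keep a list of relations $(c_j,p_j,b_j)$, whose points $p_j$ are the landmarks. The list starts with $(c_1,p_1,b_1)=(0,y_0,0)$, which also satisfies Eq.~\eqref{eq:relation}. Let $A$ be the matrix with rows $c_j^\top$, and let $\Pi=(\Id+A^\top A)^{-1}$. We write $A_t$ and $\Pi_t$ for their values before step $t$, and $\mathbf b_t=(b_j(x_t))_{j\leq m_t}$.

Let $\bg_t$ and $\bg_t'$ be two independent means of $N$ samples at $x_t$. We set
\begin{equation}\label{eq:estimator}
\hg_t=\Pi_t\big(\bg_t+A_t^\top\mathbf b_t\big),\qquad q_t=\chi_t\,(\bg_t-\bg_t')\,\mathbf 1\{\|\bg_t-\bg'_t\|\leq s\sqrt k\}.
\end{equation}
Thus $\hg_t$ minimizes $\|g-\bg_t\|^2+\|A_tg-\mathbf b_t\|^2$ over $g$. The vector $q_t$ is a sample of the noise, and it tells us where to look for new relations.

Because the noise may change with the query point, we examine it on all time scales. For a dyadic interval $I\subseteq\{1,\dots,n\}$, let $\Sigma_I=\sum_{t\in I}q_tq_t^\top$. Let $Q_I$ be obtained from $\Sigma_I$ by setting to zero every eigenvalue that is at most $\Lambda$. Let $\mathcal I_t$ consist of the dyadic intervals that end at $t$, together with their two halves. After step $t$ of the template we run Algorithm~\ref{alg:tests}.

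\begin{algorithm}[h]
\caption{Search for relations after step $t$}\label{alg:tests}
\begin{algorithmic}
\STATE If $\sum_{i\leq t}\|q_i\|^2>100k\Lambda$, abandon the run.
\STATE \textbf{Round}: for each $I\in\mathcal I_t$ with $Q_I\neq0$, repeat the following test $10\ell$ times.
\STATE \quad Write $Q_I=\sum_{i\leq\mathrm{rank}\,Q_I}\psi_i\psi_i^\top$ with orthogonal $\psi_i$, and let $\tau_I=\sqrt{\tr(Q_I)/k}$.
\STATE \quad Draw independent uniform signs $\varepsilon_i$, and set $\varphi=(\eta/\tau_I)\,\Pi\sum_i\varepsilon_i\psi_i$.
\STATE \quad Compute $y^+$ and $y^-$ by coarse solves for $H-\varphi$ and $H+\varphi$.
\STATE \quad If $\varphi\cdot(y^+-y^-)>\eta$, add the relation of Lemma~\ref{lem:tilt}, update $\Pi$, and start a new round.
\STATE \textbf{Stop} when a round is completed without adding a relation.
\end{algorithmic}
\end{algorithm}
Note that $\|\varphi\|\leq\eta\sqrt k$, as a coarse solve requires.

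\subsection{Proof Sketch of Theorem~\ref{thm:exponent}}
The error of the estimator in the direction $\zeta$ is
\begin{equation}\label{eq:error}
(\hg_t-g_t)\cdot\zeta=(\bg_t-g_t)\cdot\Pi_t\zeta-(A_tg_t-\mathbf b_t)\cdot A_t\Pi_t\zeta .
\end{equation}
The noise has total energy $O(k\Lambda)$, so only $O(k)$ directions carry energy above $\Lambda$. The tests ensure that $\Pi_t\zeta$ nearly avoids these directions. The first term of Eq.~\eqref{eq:error} is then about $s/\sqrt k$ on average, instead of $s$.

Each new relation decreases $\tr(Q_I\Pi)$, which limits the number of relations to $m=\tO(k^2)$. The second term of Eq.~\eqref{eq:error} is about $\eta\sqrt m$, which is below $v$ by the choice of $\eta$.

The cost per dimension is $N\approx S/\sqrt k$ for the template, and $k^2S/\eta\approx k^{7/2}\sqrt N$ for the coarse solves. These are equal when $N=k^7$, that is, when $N=S^{14/15}$. Appendix~\ref{app:denoise} contains the full proof.

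\section{Conclusion}
Smoothness is not needed in order to benefit from low noise. One algorithm solves every bounded monotone variational inequality at the statistical rate, up to logarithms, after $\tO(d^{15/8})$ queries. We have not addressed (a) the optimal exponent of the term that couples dimension and noise, (b) non-Euclidean norms, since our search for relations relies on a trace bound, or (c) the arithmetic cost, which involves the moments of log-concave distributions.

\newpage
\appendix
\paragraph{Appendix Description:}
Appendix~\ref{app:setting} proves the reduction to the halving problem. Appendix~\ref{app:template} analyzes the template. Appendix~\ref{app:denoise} analyzes the corrected estimator and proves Theorem~\ref{thm:exponent}.

\section{Proofs for the Reduction (Section~\ref{sec:setting})}
\label{app:setting}
\subsection{Proof of Lemma~\ref{lem:residual}}
\begin{proof}
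At $x=(y+y')/2$, the two residual inequalities give $(F(x)-\rho)\cdot(y'-y)\geq0$ and $(F(x)-\rho')\cdot(y-y')\geq0$. Their sum is the first claim.

For $z\in\K$ and $t\in(0,1)$, let $y_t=y+t(z-y)$. The residual inequality at $y_t$ gives $F(y_t)\cdot(y-z)\leq\rho\cdot(y-z)\leq D\|\rho\|$. Hence $\Delta(y_t,z)\leq(1-t)F(y_t)\cdot(y-z)\leq D\|\rho\|$. Let $t\to0$ and use the Lipschitz property of $\Delta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:reduction}}
\begin{proof}
\textbf{Amplification.} Solve a halving problem $O(\log(1/\delta'))$ times independently. Return an answer that is within $1/3$ of more than half of the answers, or any point of $\X$ if there is none. With probability at least $1-\delta'$, more than half of the answers are within $1/6$ of $u$, and then the returned point is within $1/2$ of $u$. We enforce the query bound, and return a point of $\X$, even when the assumptions of the halving problem fail.

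\textbf{Regularized problems.} Let $\delta_1=\delta^2/C$ and $J=\lceil\log_2(6/\delta_1^2)\rceil$, with $C$ large enough that $19J\delta_1\leq\delta$. Let $\lambda_j=2^j\delta_1G/D$, and pick any $z_0\in\K$. For $j=0,\dots,J$, define
$$F_j(x)=F(x)+\sum_{i\leq j}\lambda_i(x-z_i).$$
By the Debrunner--Flor theorem, some $u_j\in\K$ has the residual $\rho_j=\sum_{i\leq j}\lambda_i(z_i-u_j)$ for $F$. It follows that $F_j(x)\cdot(x-u_j)\geq\lambda_j\|x-u_j\|^2$ on $\K$.

We compute $z_{j+1}$ as follows. Start from any $z\in\K$. For $R=D,D/2,\dots$, as long as $R>\delta_1G/\lambda_j$, run the amplified routine on
$$\X=\{x:\|x\|\leq1,\ z+Rx\in\K\},\qquad H(x)=\frac{F_j(z+Rx)}{\lambda_jR},\qquad\Gamma=\frac{25}{\delta_1^2},$$
and replace $z$ by $z+Rx$, where $x$ is its answer. Let $z_{j+1}$ be the final value of $z$. The output is $z_{J+1}$. There are at most $(J+1)^2$ runs. Taking $\delta'=\delta/(J+1)^2$ gives the claimed number of queries, and with probability at least $1-\delta$ every run whose assumptions hold succeeds. We work on this event.

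\textbf{Accuracy of one stage.} Let $\nu=\sigma/S+\delta_1G$. If $R>\nu/\lambda_j$ and $\|z-u_j\|\leq R$, then the run with radius $R$ is a valid halving problem, and afterwards $\|z-u_j\|\leq R/2$. So the invariant $\|z-u_j\|\leq R$ holds up to the first radius $R^*\leq\nu/\lambda_j$. The remaining runs move $z$ by at most $2R^*$ in total. Therefore
$$\|z_{j+1}-u_j\|\leq3\nu/\lambda_j .$$

\textbf{Conclusion.} We have
$$\rho_{j+1}-\rho_j=\lambda_{j+1}(z_{j+1}-u_j)-\Big(\sum_{i\leq j+1}\lambda_i\Big)(u_{j+1}-u_j).$$
By Lemma~\ref{lem:residual}, its inner product with $u_{j+1}-u_j$ is non-negative. Hence $\|u_{j+1}-u_j\|\leq\|z_{j+1}-u_j\|\leq3\nu/\lambda_j$. Summing a geometric series gives $\|u_J-z_i\|\leq9\nu/\lambda_{i-1}=18\nu/\lambda_i$ for $1\leq i\leq J$. Thus
$$\|\rho_J\|\leq\lambda_0D+18J\nu\leq19J\sigma/S+\delta G .$$
If $\sigma/S\leq G$, then $\|z_{J+1}-u_J\|\leq6G/\lambda_J\leq\delta D$, as required. If $\sigma/S>G$, then the output itself has the residual $F(z_{J+1})$, of norm at most $\sigma/S$.
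\end{proof}

\section{Proofs for the Template (Section~\ref{sec:template})}
\label{app:template}
We need three facts on log-concave distributions. A centered real log-concave variable $Y$ with standard deviation $\varsigma>0$ has density at most $1/\varsigma$, and $\mathbf P(|Y|>t\varsigma)\leq e^{1-t}$ \citep{LV07}. The tail bound gives
\begin{equation}\label{eq:lc1}
\log\E e^Y\leq C\varsigma^2\qquad\text{if }\varsigma\leq1/2 .
\end{equation}
The density bound gives $\mathbf P(|Y+b|\leq\varsigma/4)\leq1/2$ for every real $b$. So for an absolute $c_0\in(0,1]$,
\begin{equation}\label{eq:lc2}
\log\E e^{-3|Y+b|}\leq\log\frac{1+e^{-3\varsigma/4}}2\leq-3c_0\min\{1,\varsigma\}.
\end{equation}
Finally, under a density proportional to $e^{-\lambda\|x\|^2/2}$ times a log-concave function, $g\cdot x$ is log-concave and has variance at most $\|g\|^2/\lambda$ \citep{BL76}. Applying this to all exponential tilts of $\mu_t$ gives
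\begin{equation}\label{eq:lc3}
\|g\|_t\leq\|g\|/\sqrt\lambda,\qquad\log\E_{x\sim\mu_t}e^{g\cdot(x-w_t)}\leq\|g\|^2/(2\lambda).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:template}]
Let $Z_t=\int e^{-L_t}d\mu_1$ and $\pi_t=\min\{1,a_t\|\hg_t\|_t/v\}$. We use repeatedly that $S\leq\theta^2\sqrt n=\theta v'$, and that $g_t''$ is conditionally independent of $a_t$.

\textbf{Upper bound on $Z_{n+1}$.} Write $g''_t=g_t'+(g_t''-g_t')$, so that $L_{t+1}-L_t$ is a sum of three terms. Apply H\"older's inequality with three equal exponents to $Z_{t+1}/Z_t=\E_{\mu_t}e^{-(L_{t+1}-L_t)}$. The variable $3(a_t/N)g_t'\cdot(x-w_t)$ has standard deviation at most $3v/N=3\theta/v\leq1/2$. Eqs.~\eqref{eq:lc1}, \eqref{eq:lc3} and~\eqref{eq:lc2} then give
$$\log\frac{Z_{t+1}}{Z_t}\leq\frac{Cv^2}{N^2}+\frac{3\|g_t''-g_t'\|^2}{2\lambda N^2}-c_0\chi_t\pi_t .$$
Here $v^2/N^2=\theta/N$, and the second term has expectation at most $3S^2/(\theta nN)\leq3\theta/N$. Hence
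$$N\,\E\log Z_{n+1}\leq C\theta n-c_0\,\E\sum_t\pi_t .$$

\textbf{Lower bound on $Z_{n+1}$.} Let $\mathsf L$ be the Lipschitz constant of $L_{n+1}$. Our assumptions give $\E\mathsf L\leq2e^{\ell/2}$. The set $u+(\X-u)/(1+\mathsf L)$ has $\mu_1$-measure at least $e^{-\lambda/2}(1+\mathsf L)^{-d}$, and $L_{n+1}\leq L_{n+1}(u)+2$ on it. By Jensen's inequality,
$$\E\log Z_{n+1}\geq-\E L_{n+1}(u)-\lambda/2-d\ell .$$
We have $N\lambda=\theta n$, $Nd\ell\leq\theta n$ and $N\,\E L_{n+1}(u)=-\E\sum_ta_tg_t\cdot(w_t-u)+{\rm(A)}$. The two bounds therefore give
\begin{equation}\label{eq:ew}
\E\sum_ta_tg_t\cdot(w_t-u)+c_0\,\E\sum_t\pi_t\leq C\theta n+{\rm(A)} .
\end{equation}

\textbf{The landmarks.} By the definition of $x_t$, we have $w_t-x_t=\sum_{j\leq m_t}\beta_{t,j}(x_t-p_j)$. So
$$a_tg_t\cdot(w_t-u)=a_tg_t\cdot(x_t-u)+\beta_t\cdot r_t .$$
The definition of $a_t$ gives $|\tilde r_{t,j}|\leq v'+2\|g''_t-g'_t\|$, whence $\E\|\tilde r_t\|^2\leq18mv'^2$. The standard bound for projected online gradient ascent \citep{Z03} reads
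$$\frac1{\sqrt m}\Big\|\Big(\sum_t\tilde r_t\Big)_+\Big\|=\max_{\beta\in\mathcal B}\sum_t\beta\cdot\tilde r_t\leq\sum_t\beta_t\cdot\tilde r_t+\frac{v'\sqrt n}2+\frac{\sum_t\|\tilde r_t\|^2}{2mv'\sqrt n}.$$
The last two terms have expectation at most $10v'\sqrt n=10\theta n$. The vectors $\tilde r_t-r_t$ are martingale differences with second moment at most $4mS^2$. Replacing $\tilde r_t$ by $r_t$ thus changes the expected left side by at most $2S\sqrt n\leq2\theta n$, and does not change $\E\sum_t\beta_t\cdot\tilde r_t$. We conclude that
\begin{equation}\label{eq:land}
\E U\leq\E\sum_ta_tg_t\cdot(w_t-u)+12\theta n .
\end{equation}

\textbf{The clipped steps.} If $a_t<1$, there are two cases. In the first, $a_t\|g_t'\|_t=v$. Then Eq.~\eqref{eq:lc3} and $v\sqrt\lambda=v'$ give $\pi_t\geq1-a_t\|\hg_t-g_t'\|/v'$. In the second, $a_t|g_t'\cdot(x_t-p_j)|=v'$ for some $j\leq m_t$. Then $v'\leq\|r_t\|_1+2\|g_t'-g_t\|$. In both cases,
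$$1\leq\pi_t+\frac{a_t\|\hg_t-g_t\|+\|r_t\|_1+2\|g_t'-g_t\|}{v'} .$$
Hence $\E V\leq\E\sum_t\pi_t+{\rm(B)}+2\theta n$. Together with Eqs.~\eqref{eq:ew} and~\eqref{eq:land}, this proves the lemma.
\end{proof}

\section{Proofs for the Corrected Estimator (Section~\ref{sec:denoise})}
\label{app:denoise}
\subsection{Proof of Lemma~\ref{lem:tilt}}
\begin{proof}
(i) Let $y$ be an $\eta'$-solution for $H$. At $x=(y+y^+)/2$ we have $H(x)\cdot(y^+-y)\geq-2\eta'$ and $(H(x)-\varphi)\cdot(y-y^+)\geq-2\eta$. Add these, and argue in the same way for $y^-$. This gives
$$\varphi\cdot y^--2(\eta+\eta')\leq\varphi\cdot y\leq\varphi\cdot y^++2(\eta+\eta').$$
Use this for $y=u$ with $\eta'=0$, and for $y=y_0$ with $\eta'=\eta$. We get $|\varphi\cdot\zeta|\leq\omega+6\eta\leq7\eta$.

(ii) The first three claims follow from the definition of $\kappa$ and from $0<\kappa<1/2$. The two numbers $P^\pm=(H(x)\mp\varphi)\cdot(x-y^\pm)+\eta$ are non-negative. They satisfy
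$$\kappa(P^--P^+)=H(x)\cdot c-b(x),\qquad P^-+P^+=2H(x)\cdot(x-y^\circ)+\omega+2\eta .$$
Therefore $|H(x)\cdot c-b(x)|\leq2\kappa H(x)\cdot(x-y^\circ)+3\eta/2$. Finally,
\[2\kappa H(x)\cdot(x-y^\circ)=H(x)\cdot(x-p)-(1-2\kappa)H(x)\cdot(x-y_0)\leq H(x)\cdot(x-p)+\eta .\qedhere\]
\end{proof}

\subsection{The number of relations}
\begin{lemma}\label{lem:count}
As long as $\sum_t\|q_t\|^2\leq101k\Lambda$, at most $101\ell k$ dyadic intervals have $Q_I\neq0$, and the list holds at most $m$ relations. This is true whether or not the coarse solves succeed.
\end{lemma}
\begin{proof}
Let $d_I=\mathrm{rank}\,Q_I\leq\tr(\Sigma_I)/\Lambda$. Each step lies in at most $\ell$ dyadic intervals, so $\sum_Id_I\leq101\ell k$. This gives the first claim.

Suppose that a test of $I$ adds a relation $(c,p,b)$. The identity $\varphi\cdot c=\eta/2$ means that $\sum_i\varepsilon_i\,\psi_i\cdot\Pi c=\tau_I/2$. By Cauchy--Schwarz, $(\Pi c)^\top Q_I\Pi c\geq\tau_I^2/(4d_I)$. By the Sherman--Morrison formula, adding the relation decreases $\tr(Q_I\Pi)$ by
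$$\frac{(\Pi c)^\top Q_I\Pi c}{1+c^\top\Pi c}\geq\frac{\tr Q_I}{8kd_I}.$$
The quantity $\tr(Q_I\Pi)$ lies in $[0,\tr Q_I]$ and never increases. So the tests of $I$ add at most $8kd_I$ relations over the whole run. In total there are at most $1+808\ell k^2\leq m$ relations.
\end{proof}

\subsection{A dyadic inequality}
\label{app:dyadic}
The purpose of the tests is to ensure that, for every $t\leq n$,
\begin{equation}\label{eq:thin}
\|Q_I^{1/2}\Pi_{t+1}\zeta\|\leq14\tau_I\qquad\forall I\in\mathcal I_t .
\end{equation}
This controls past noise. The estimator at step $t$, however, uses $\Pi_t$, which was chosen before $q_t$ was seen. The next lemma bridges this gap.

\begin{lemma}\label{lem:dyadic}
Let $\gamma_j=\max\{|c_j\cdot\Pi_t\zeta|:t\leq n,\ m_t\geq j\}$, with $\gamma_j=0$ if there is no such $t$. Then $\|\gamma\|\leq2\ell$. If in addition $\sum_t\|q_t\|^2\leq101k\Lambda$ and Eq.~\eqref{eq:thin} holds for all $t\leq n$, then
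$$\sum_t(q_t\cdot\Pi_t\zeta)^2\leq C\ell^2\Lambda .$$
\end{lemma}
\begin{proof}
For a dyadic interval $J=\{i,\dots,i'\}$, put $\zeta_J=(\Pi_i-\Pi_{i'+1})\zeta$ and $A_J=A_i$. The matrix $P=\Pi_i-\Pi_{i'+1}$ satisfies $0\preceq P\preceq\Pi_i$, and hence $P\Pi_i^{-1}P\preceq P$. So
$$\|\zeta_J\|^2+\|A_J\zeta_J\|^2=\zeta_J^\top\Pi_i^{-1}\zeta_J\leq\zeta^\top(\Pi_i-\Pi_{i'+1})\zeta .$$
The right side telescopes over the dyadic intervals of any fixed length. For each length, therefore,
\begin{equation}\label{eq:level}
\sum_J\big(\|\zeta_J\|^2+\|A_J\zeta_J\|^2\big)\leq\|\zeta\|^2\leq4 .
\end{equation}
Likewise $\zeta_*=\Pi_{n+1}\zeta$ satisfies $\|\zeta_*\|^2+\|A_{n+1}\zeta_*\|^2=\zeta^\top\Pi_{n+1}\zeta\leq4$.

Call a dyadic interval $I$ \emph{left} if it is the first half of a dyadic interval in $\{1,\dots,n\}$, and denote the second half by $I'$. The set $\{t,\dots,n\}$ is the disjoint union of $\{t\}$ and of the intervals $I'$, where $I$ ranges over the left intervals containing $t$. Thus
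\begin{equation}\label{eq:decomp}
\Pi_t\zeta=\zeta_*+\zeta_{\{t\}}+\sum_{I\ni t,\ I\text{ left}}\zeta_{I'} ,
\end{equation}
and this sum has at most $2+\log_2n\leq\ell$ terms.

\textbf{First claim.} Every interval $J$ that indexes a term $\zeta_J$ in Eq.~\eqref{eq:decomp} starts at or after $t$. If $m_t\geq j$, then $c_j^\top$ is a row of $A_J$ for each of them. By Cauchy--Schwarz,
$$\gamma_j^2\leq\ell\Big((c_j\cdot\zeta_*)^2+\sum_{J:\ m_{\min J}\geq j}(c_j\cdot\zeta_J)^2\Big).$$
Sum over $j$ and apply Eq.~\eqref{eq:level} to each length. This gives $\|\gamma\|^2\leq4\ell^2$.

\textbf{Second claim.} By Eq.~\eqref{eq:decomp} and Cauchy--Schwarz,
$$\frac1\ell\sum_t(q_t\cdot\Pi_t\zeta)^2\leq\zeta_*^\top\Sigma_{\{1,\dots,n\}}\zeta_*+\sum_t\|q_t\|^2\|\zeta_{\{t\}}\|^2+\sum_{I\text{ left}}\zeta_{I'}^\top\Sigma_I\zeta_{I'} .$$
We have $\Sigma_I\preceq\Lambda\Id+Q_I$. Also $\sum_I\tau_I^2\leq101\Lambda$ over the intervals of any fixed length. By Eq.~\eqref{eq:thin} at $t=n$, the first term is therefore at most $C\Lambda$. Since $M\geq k^2$, we have $\|q_t\|^2\leq ks^2\leq\Lambda$, so the second term is at most $4\Lambda$.

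For the third term, let $I$ end at $i$ and let $I'$ end at $i'$. Then $I$ belongs to both $\mathcal I_i$ and $\mathcal I_{i'}$, and $\zeta_{I'}=\Pi_{i+1}\zeta-\Pi_{i'+1}\zeta$. Eq.~\eqref{eq:thin} gives
$$\zeta_{I'}^\top\Sigma_I\zeta_{I'}\leq\Lambda\|\zeta_{I'}\|^2+(28\tau_I)^2 .$$
By Eq.~\eqref{eq:level}, each length contributes at most $C\Lambda$. The third term is thus at most $C\ell\Lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exponent}}
\begin{proof}
\textbf{Number of queries.} The template makes $O(n)=\tO(S^2+dS^{14/15})$ queries. Consider a round that contains a test. Either it adds a relation, or it is the last round after a step $t$ for which some $I\in\mathcal I_t$ has $Q_I\neq0$. Each interval belongs to at most two of the sets $\mathcal I_t$. By Lemma~\ref{lem:count}, there are at most $m+202\ell k$ such rounds. Each contains $O(\ell^2)$ tests. By Eq.~\eqref{eq:coarse}, the coarse solves use
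$$\tO\big(k^2(S^{4/3}+dS^{2/3})\big)=\tO\big(S^{8/5}+dS^{14/15}\big)$$
queries. It remains to prove that the output is accurate.

\textbf{An idealized run.} We analyze a run that is never abandoned, and in which a referee who knows $H$ and $u$ may intervene in three ways.
\begin{enumerate}
\item If a coarse solve fails, the referee replaces its answer by the $\eta$-solution of least norm.
\item If a round is completed while Eq.~\eqref{eq:thin} fails, the referee orders another round.
\item Once $\sum_t\|q_t\|^2$ exceeds $100k\Lambda$, the referee sets $\bg_t=\bg_t'=g_t$ at all later steps.
\end{enumerate}
In this run $\sum_t\|q_t\|^2\leq101k\Lambda$, because $\|q_t\|^2\leq\Lambda$.

Suppose that $\|Q_I^{1/2}\Pi\zeta\|>14\tau_I$ when $I$ is tested. The variable $Y=\sum_i\varepsilon_i\,\psi_i\cdot\Pi\zeta$ satisfies $\E Y^2=\|Q_I^{1/2}\Pi\zeta\|^2$ and $\E Y^4\leq3(\E Y^2)^2$. By the Paley--Zygmund inequality, $|Y|>7\tau_I$ with probability at least $3/16$. In that case $|\varphi\cdot\zeta|>7\eta$, so Lemma~\ref{lem:tilt}(i) forces a new relation. A given round therefore triggers the second intervention with probability at most $(13/16)^{10\ell}\leq e^{-\ell}$. In particular the idealized run ends almost surely, and it satisfies Eq.~\eqref{eq:thin} for all $t$.

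Up to the first intervention there are at most $e^{\ell/4}$ rounds and coarse solves. So the first intervention is of type 1 or 2 with probability at most $1/50$. Since $\E\sum_t\|q_t\|^2\leq2Ms^2=2k\Lambda$, type 3 occurs with probability at most $1/50$. Including the cap on the coins, the real run and the idealized run coincide except with probability $3/50$. As $9/10-3/50>2/3$, it suffices to prove Eq.~\eqref{eq:goal} for the idealized run.

In that run, $\zeta$ and $\Pi_t$ are determined before step $t$. Given the past, $\bg_t$ and $\bg_t'$ are independent, with mean $g_t$ and variance at most $s^2$. Since $\|\Pi_tA_t^\top\|_{\rm op}\leq1$ and $|b_j|\leq2\eta\sqrt k$ on $\X$, we have $\E\|\hg_t\|\leq\Gamma+S+2\eta\sqrt{km}\leq e^{\ell/4}$. So Lemma~\ref{lem:template} applies.

\textbf{The relations hold on average.} Let $f_t=A_tg_t-\mathbf b_t$. Since $g_t=\Pi_t(g_t+A_t^\top A_tg_t)$, Eq.~\eqref{eq:estimator} gives
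\begin{equation}\label{eq:error2}
\hg_t-g_t=\Pi_t(\bg_t-g_t)-\Pi_tA_t^\top f_t .
\end{equation}
By Eq.~\eqref{eq:relation} and $a_t\leq1$, we have $a_t|f_{t,j}|\leq r_{t,j}+3\eta$ for $j\leq m_t$. In particular $r_{t,j}\geq-3\eta$, so $|r_{t,j}|\leq r_{t,j}+6\eta$. Put $R_j=(\sum_tr_{t,j})_++6\eta n$ and $W=U+6\eta n$. Then
\begin{equation}\label{eq:R}
\sum_{t:\,m_t\geq j}a_t|f_{t,j}|\leq R_j,\qquad\sum_t|r_{t,j}|\leq R_j,\qquad\|R\|\leq\sqrt m\,W,\qquad\|R\|_1\leq mW .
\end{equation}

\textbf{Bounding term (A).} By Eq.~\eqref{eq:error2},
$$a_t|\hg_t\cdot\zeta|\leq a_t|g_t\cdot\zeta|+a_t|f_t\cdot A_t\Pi_t\zeta|+|(\bg_t-g_t)\cdot\Pi_t\zeta| .$$
For the first term, write $\zeta=(x_t-p_1)-(x_t-u)$. This gives
$$\sum_ta_t|g_t\cdot\zeta|\leq R_1+U\leq2\sqrt m\,W .$$
For the second term, Eq.~\eqref{eq:R} and Lemma~\ref{lem:dyadic} give
$$\sum_ta_t|f_t\cdot A_t\Pi_t\zeta|\leq\sum_j\gamma_jR_j\leq2\ell\sqrt m\,W .$$
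For the third term, Jensen's inequality gives $\E|(\bg_t-g_t)\cdot\Pi_t\zeta|\leq\E|(\bg_t-\bg_t')\cdot\Pi_t\zeta|$. The event $\|\bg_t-\bg_t'\|>s\sqrt k$ contributes at most $2\,\E\|\bg_t-\bg_t'\|^2/(s\sqrt k)\leq4s/\sqrt k$ to the right side. The coin $\chi_t$ is independent of the other variables of step $t$, so the complementary event contributes $N\,\E|q_t\cdot\Pi_t\zeta|$. By Cauchy--Schwarz and Lemma~\ref{lem:dyadic},
$$N\,\E\sum_t|q_t\cdot\Pi_t\zeta|\leq CN\ell\sqrt\Lambda\;\E\Big(\sum_t\chi_t\Big)^{1/2}\leq CN\ell\sqrt{\Lambda M}=\frac{C\ell ns}{\sqrt k}.$$
Our choice of $N$ gives $\ell s/(v\sqrt k)=\ell S/(N\sqrt{\theta k})\leq\theta$. Altogether,
$${\rm(A)}\leq\frac{4\ell\sqrt m}v\,\E W+C\theta n .$$

\textbf{Bounding term (B).} By Eq.~\eqref{eq:error2}, $a_t\|\hg_t-g_t\|\leq\|\bg_t-g_t\|+a_t\|f_t\|_1$. Eqs.~\eqref{eq:R} and~\eqref{eq:slack} then give
$${\rm(B)}\leq\frac{nS+2m\,\E W}{v'}\leq\theta n+\frac{\ell\sqrt m}v\,\E W .$$

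\textbf{Conclusion.} Recall that $\ell\sqrt m/v=\theta/\eta$ and $\eta\geq1$. Lemma~\ref{lem:template} now yields
$$\E[U+c_0V]\leq C\theta n+\frac{5\theta}\eta\big(\E U+6\eta n\big)\leq C\theta n+5\theta\,\E U .$$
For $\theta\leq1/10$ the last term is absorbed by the left side. This is Eq.~\eqref{eq:goal}, and the proof is complete.
\end{proof}

\end{document}
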